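# The Hidden Bending Energy of Semigroup Regularization in Diffeomorphic Image Registration

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffeomorphic image registration usually relies on an explicit smoothness penalty. The SGDIR method of Matinkia and Ray has none. Its one regularizer enforces a composition rule that every autonomous flow obeys, however sharply the flow bends. We ask what this regularizer charges for a flow when composition is computed as it is in training, by trilinear interpolation on the voxel grid. We prove that, on every grid, the only flow with zero loss is the one that moves no voxel. We then identify the unavoidable loss as a bending energy $\mathcal B$. As the voxel size $h$ tends to zero, every time-smooth approximation of a nondegenerate flow and its Jacobian pays at least $(1-o(1))h^2\mathcal B/\sqrt{720}$, whatever corrections are made to the nodal values. In three dimensions this bound is always sharp within a factor of four. It is attained for flows that run from sources to sinks, by an argument that uses the ergodicity of the doubling map contained in the SGDIR rule.

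## 1 Introduction

Diffeomorphic image registration (DIR) aligns two images by a smooth invertible deformation. Many deformations match a given pair about equally well, so most methods choose among them by penalizing spatial derivatives. **SGDIR** [1] dispenses with such penalties. A network outputs maps $\phi_t$ for $t\in[-1,1]$, with $\phi_0=Id$, and is penalized only for violating

$$\phi_{2t-1}=\phi_t\circ\phi_{t-1}=\phi_{t-1}\circ\phi_t,\qquad t\in[0,1].\tag{1}$$

Every autonomous flow satisfies Eq. 1. With exact composition, the regularizer therefore cannot prefer a gentle flow to a contorted one. Yet its weight $\lambda$ behaves like a smoothness weight. In [1, Table 5], raising $\lambda$ from $10^4$ to $10^7$ removes the folds and lowers the Dice score from 83.45 to 76.20.

The theory in [1] concerns exact composition, while training composes by trilinear interpolation. In this paper we ask: *what is the least that the implemented regularizer charges for a flow?* Computing the interpolation error of a sampled flow does not answer this question. The network controls every nodal value at every time, and it could use this freedom to cancel the error. We show that it can often cancel one part of the error, but not the rest. Our contributions are as follows:

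- We prove that no flow that moves a voxel has zero implemented loss, on any grid and for displacements of any size.
- We prove that the loss is asymptotically bounded below by an explicit bending energy, without assuming any bound on the second spatial differences of the network output.
- We show that the constant $1/\sqrt{720}$ in this bound is optimal.
- We compute the corresponding penalty for displacements much smaller than a voxel, and we show how the effect depends on continuous time.

## 2 Related Works

### 2.1 Consistency Losses as Regularizers

Explicit bending penalties are standard in **B-spline** registration [2]. The closest work to ours is **ICON** [3], which observes that approximate inverse consistency regularizes a deformation. Its authors add white noise to the maps and derive an $H^1$ penalty by a formal expansion. They also note that swapping voxels defeats a loss evaluated on the grid, an idea we reuse in Section 5.2. **GradICON** [4] penalizes the Jacobian of the inverse consistency error. **SITReg** [5] points out that sampling resolution limits the accuracy of inverses and compositions. **TPFM-DIR** [6] carries the approach of SGDIR to non-autonomous flows, again with a theorem about exact composition and an implementation by interpolation.

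To our knowledge, no earlier work proves a sharp lower bound for such a loss after optimization over the nodal values. The penalty we find is of second order and needs no noise model. Our proofs do not use [1, Proposition 1].

### 2.2 Interpolation Error in Transport

Delarue and Lagoutière [7] explain the numerical diffusion of the **upwind scheme** by reading its weights as transition probabilities. Our convexity argument takes the same view of interpolation weights. Einkemmer and Ostermann [8] relate error growth in **semi-Lagrangian schemes** to the cell average of the interpolation error.

The constant $1/\sqrt{720}$ is known from least-squares approximation of a given function by linear splines [9]. Our loss has no given target: all three maps in Eq. 1 are unknown, and they need not lie within $O(h^2)$ of the limiting flow. We handle this with oscillating test functions, as in two-scale convergence [10].

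## 3 Preliminaries

Let $\Omega=[0,1]^d$, let $1/h$ be a positive integer, and let $G=\Omega\cap h\mathbb Z^d$. A *grid family* is a collection $\phi_t(x)=x+u_t(x)\in\mathbb R^d$, for $x\in G$ and $t\in[-1,1]$, that is differentiable in $t$ and has $u_0=0$. We extend it to all $p\in\mathbb R^d$ by multilinear interpolation:

$$u_t(p)=\sum_{y\in G}\Lambda\Big(\frac{p-y}h\Big)u_t(y),\qquad \Lambda(\xi)=\prod_{j=1}^d(1-|\xi_j|)_+,\qquad\phi_t(p)=p+u_t(p).$$

Displacements are thus padded with zeros, a convention that plays no role if $\phi_t(G)\subset\Omega$. We write $\|f\|_h^2=h^d\sum_{x\in G}|f(x)|^2$. The centered first and second difference quotients in direction $e_j$ are $\delta_j$ and $\delta_j^2$.

For $s\ne0$ put $s'=s-\operatorname{sgn}s$. The choices $s=t$ and $s=t-1$ give the two orders of composition in Eq. 1. The regularizer [1, Eq. 11], averaged over $t\sim Uni(0,1)$, is therefore

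$$\mathcal L_h(\phi)=\int_{-1}^1\|R_s\|_h\,ds,\qquad R_s(x)=\phi_{s'}(\phi_s(x))-\phi_{s+s'}(x).\tag{2}$$

Let $v$ be a smooth vector field on $\Omega$ that is tangent to the faces, and let $\psi_t$ be its flow. We define its *bending energy* by

$$\mathcal B(v)=\int_{-1}^1A(s)\,ds,\qquad A(s)^2=\sum_{j=1}^d\|a_j(s,\cdot)\|_{L^2(\Omega)}^2,\qquad a_j(s,x)=(\partial_j^2\psi_{s'})(\psi_s(x)).\tag{3}$$

For small fields, $\mathcal B(\varepsilon v)=\varepsilon(\sum_j\|\partial_j^2v\|_{L^2}^2)^{1/2}+O(\varepsilon^2)$. This is the square root of the thin-plate energy of [2] with the mixed derivatives omitted. If $\mathcal B(v)=0$, each $\psi_t$ is multilinear and fixes the vertices of $\Omega$, so $v=0$.

We call $v$ *nondegenerate* if $\nabla(k\cdot v)\ne0$ almost everywhere for each $k\in\mathbb Z^d\setminus\{0\}$. It suffices that $\det Dv\ne0$ almost everywhere. Any field acquires this property on adding $\varepsilon(x_j(1-x_j))_j$, for almost every $\varepsilon$, because the determinant is a nonzero polynomial in $\varepsilon$ at almost every $x$.

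A sequence of grid families $\phi^h$, with $h\to0$, is *admissible for $v$* if:

- **(A1)** $\sup_t\|\phi^h_t-\psi_t\|_{W^{1,\infty}(\Omega)}\to0$;
- **(A2)** $\phi^h$ is $C^3$ in $t$, and $|\partial_t^3\phi_t^h(x)|$ is bounded uniformly in $h$, $t$ and $x$.

Condition (A1) says that the deformations and their Jacobians converge, at no prescribed rate. Together the conditions imply, by Taylor's formula, that $\partial_t^2\phi^h$ is uniformly bounded and that $\partial_t\phi^h_t\to v\circ\psi_t$ uniformly.

## 4 Proposed Analysis

Our first result holds on a fixed grid and needs no spatial regularity.

**Proposition 1.** *Let $\phi$ be a grid family with $\mathcal L_h(\phi)=0$ and $\phi\not\equiv Id$. Then there are $t\in(0,1)$ and $x\in G$ such that*

$$\phi_t(x)\in G\setminus\{x\}\qquad\text{and}\qquad\partial_t\phi_t(x)=0.$$

*Consequently, if the voxel trajectories of a grid family solve an autonomous ODE with a locally Lipschitz field, then its loss is positive unless $\phi\equiv Id$.*

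*Proof.* See Appendix 7.1.

Zero implemented loss and being a flow are thus compatible only for the identity. Our main result measures the conflict.

**Proposition 2.** *Let $v$ be nondegenerate.*

*(a) Every admissible sequence satisfies*

$$\liminf_{h\to0}h^{-2}\mathcal L_h(\phi^h)\ge\frac{\mathcal B(v)}{\sqrt{720}}.$$

*(b) The samples $\phi_t^h=\psi_t|_G$ are admissible and satisfy*

$$\lim_{h\to0}h^{-2}\mathcal L_h(\phi^h)\le\sqrt{1+5d}\;\frac{\mathcal B(v)}{\sqrt{720}}.$$

*(c) Suppose that almost every orbit of $v$ tends to a sink as $t\to\infty$ and to a source as $t\to-\infty$. Then some admissible sequence satisfies $h^{-2}\mathcal L_h(\phi^h)\to\mathcal B(v)/\sqrt{720}$.*

*Proof.* See Appendices 7.2 and 7.3.

A sink is a zero of $v$ at which all eigenvalues of $Dv$ have negative real part, and a source is a sink of $-v$. For example, the orbit condition in (c) holds whenever $v_j=x_j(1-x_j)g_j(x)$ with all $g_j>0$.

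The mechanism can be read from the interpolation error. The interpolant of a smooth function $f$ has the value

$$f(p)+h^2\sum_j\Big(\frac1{12}+\beta\Big(\frac{p_j}h\Big)\Big)\partial_j^2f(p)+O(h^3)\tag{4}$$

at $p\in\Omega$. Here, with $\mathrm e(\theta)=\exp(2\pi\mathrm i\theta)$ and $\{\theta\}$ the fractional part,

$$\beta(\theta)=\frac{\{\theta\}(1-\{\theta\})}2-\frac1{12}=-\sum_{n\ne0}\frac{\mathrm e(n\theta)}{4\pi^2n^2},\qquad\int_0^1\beta^2=\frac1{720}.\tag{5}$$

The term $\beta$ oscillates each time a trajectory crosses a voxel. Part (a) says that a network with bounded time derivatives cannot cancel it. Part (c) says that the mean term $1/12$ can be cancelled completely.

The proof also shows that a small loss forces regularity that was not assumed.

**Corollary 1.** *Let $v$ be nondegenerate but only of class $C^1$. If some admissible sequence has $\mathcal L_h(\phi^h)=O(h^2)$, then for almost every $t$ the map $\psi_t$ is in $H^2_{\rm loc}$ on an open subset of $\Omega$ of full measure.*

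*Proof.* See Appendix 7.2.

Proposition 2 concerns displacements of many voxels. At the opposite extreme the penalty is again of second order, and it takes the form of upwind diffusion.

**Proposition 3.** *Fix $h$ and $v:G\to\mathbb R^d$. Over grid families $u_t=\varepsilon tv+\varepsilon^2b_t$,*

$$\min_b\ \lim_{\varepsilon\downarrow0}\varepsilon^{-2}\mathcal L_h(\phi)=\frac h6\Big\|\sum_j|v_j|\,\delta_j^2v\Big\|_h.$$

*Proof.* See Appendix 7.4.

## 5 Ablation Study

We now vary the ingredients of the model one at a time. The study is analytical, and we report no new experiments.

### 5.1 Effect of the Weight

The effective smoothness weight is $\lambda h^2/\sqrt{720}$. If $\lambda h^2\to0$, then by Eq. 4 the penalty $\lambda\mathcal L_h$ tends to zero on the samples of every smooth flow. If $\lambda h^2\to\infty$, it diverges along every admissible sequence for every nondegenerate flow. To keep the same prior, $\lambda$ should therefore be quadrupled when the voxel size is halved.

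The values $\lambda=5\times10^5$ and $h\approx1/160$ of [1] give an effective weight of about $0.7$. This figure is only indicative, since it assumes our normalization of coordinates and norms.

### 5.2 Effect of Discrete or Rough Time

Let $\pi$ be any permutation of $G$. If Eq. 1 is imposed only at the times $k/n$, then $\phi_{k/n}=\pi^k$ has zero loss. Finitely many equidistant time steps thus allow an arbitrary shuffling of the voxels.

Continuous sampling alone does not prevent this. Put $\phi_t=\pi$ for $t>1/3$, $\phi_t=\pi^{-1}$ for $t<-1/3$, and $\phi_t=Id$ in between. Then Eq. 1 holds on each of $(0,\frac13)$, $(\frac13,\frac23)$ and $(\frac23,1)$. Smoothing the two jumps over short intervals gives grid families with $\phi_1=\pi$ and arbitrarily small loss. The regularizer needs smoothness in time in order to produce smoothness in space.

### 5.3 Effect of Grid Alignment

Nondegeneracy cannot be dropped when $d\ge2$. Take $v=(\varepsilon x_1(1-x_1)\sin Kx_2,0,\dots,0)$. Its trajectories run along grid lines, so by Eq. 4 its samples have $|R_s|\le h^2|a_1|/8+O(h^3)$. For large $K$ and then small $\varepsilon$, the term $a_2$ dominates $\mathcal B$, and the inequality in Proposition 2(a) fails. Shear along a grid axis escapes the penalty.

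## 6 Conclusion

The implemented SGDIR regularizer contains a bending penalty, created jointly by interpolation and continuous time. It is positive on every flow that moves a voxel. For nondegenerate source-to-sink flows its least asymptotic value is exactly $h^2\mathcal B/\sqrt{720}$.

For other nondegenerate flows we have determined the value only within the factor $\sqrt{1+5d}$. We have not decided whether zero-loss families other than the identity exist; by Proposition 1 they could not be flows. Conditions (A1) and (A2) are assumptions on the network output, and we do not prove that training produces them.

## References

[1] M. Matinkia and N. Ray. Learning diffeomorphism for image registration with time-continuous networks using semigroup regularization. arXiv:2405.18684.

[2] D. Rueckert et al. Nonrigid registration using free-form deformations: application to breast MR images. *IEEE Trans. Med. Imaging* 18(8):712–721, 1999.

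[3] H. Greer, R. Kwitt, F.-X. Vialard and M. Niethammer. ICON: Learning regular maps through inverse consistency. *ICCV*, 2021.

[4] L. Tian et al. GradICON: Approximate diffeomorphisms via gradient inverse consistency. *CVPR*, 2023.

[5] J. Honkamaa and P. Marttinen. SITReg: Multi-resolution architecture for symmetric, inverse consistent, and topology preserving image registration. arXiv:2303.10211.

[6] M. Matinkia and N. Ray. Two-parameter flow map learning for continuous-time diffeomorphic image registration. arXiv:2609.10789.

[7] F. Delarue and F. Lagoutière. Probabilistic analysis of the upwind scheme for transport. arXiv:0712.3217.

[8] L. Einkemmer and A. Ostermann. On the error propagation of semi-Lagrange and Fourier methods for advection problems. arXiv:1406.1933.

[9] M. Unser and I. Daubechies. On the approximation power of convolution-based least squares versus interpolation. *IEEE Trans. Signal Process.* 45(7), 1997.

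[10] G. Allaire. Homogenization and two-scale convergence. *SIAM J. Math. Anal.* 23(6), 1992.

[11] A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

## 7 Appendix

We use two classical facts [11]. The first is that the doubling map is ergodic for Lebesgue measure. The second is the Kronecker–Weyl theorem: if $w\in\mathbb R^d$ has rationally independent coordinates, then $T^{-1}\int_0^TF(\theta+\tau w)\,d\tau\to\int_{\mathbb T^d}F$ as $T\to\infty$, uniformly in $\theta$ and over $F$ in any compact subset of $C(\mathbb T^d)$.

### 7.1 Proof of Proposition 1

By continuity, $R_s=0$ on $G$ for all $s\ne0$. Let $n\ge1$ be least such that $u_s\ne0$ for some $s\in2^{-n}\mathbb Z\cap(-1,1)$. For this $s$, minimality gives $u_{s+s'}=0$. Write $\{s,s'\}=\{t,t-1\}$, $u=u_t$ and $w=u_{t-1}$. Then

$$w(x+u(x))=-u(x),\qquad u(y+w(y))=-w(y)\qquad(x,y\in G).$$

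Interpolated values are convex combinations of nodal values, so $\max|u|=\max|w|>0$. Let $\bar u$ be a nodal value of $u$ of maximal length, and put

$$X=\{x\in G:u(x)=\bar u\},\qquad Y=\{y\in G:w(y)=-\bar u\}.$$

For $x\in X$ we have $w(x+\bar u)=-\bar u$. By strict convexity of the Euclidean ball, every node with positive weight at $x+\bar u$ belongs to $Y$. The same weights reproduce the point $x+\bar u$, so $X+\bar u\subset\operatorname{conv}Y$. Symmetrically, $Y-\bar u\subset\operatorname{conv}X$. Hence $\operatorname{conv}Y=\operatorname{conv}X+\bar u$.

Choose a vertex $x$ of $\operatorname{conv}X$. Then $y=x+\bar u=\phi_t(x)$ is a vertex of $\operatorname{conv}Y$, and so lies in $G\setminus\{x\}$. Put $c=\partial_t\phi_t(x)$. The identity $R_{t+\tau}(x)=0$ gives

$$u_{2t-1+2\tau}(x)-u_{t+\tau}(x)=u_{t-1+\tau}(\phi_{t+\tau}(x))=w(y+\tau c)+\tau\,\partial_tu_{t-1}(y)+o(\tau).$$

Thus $\tau\mapsto w(y+\tau c)$ is differentiable at $0$. The function $f=\bar u\cdot w+|\bar u|^2$ is nonnegative, and its zeros in $h\mathbb Z^d$ are exactly $Y$. Since $f(y)=0$, differentiability and the interpolation formula yield

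$$o(\tau)=f(y+\tau c)+f(y-\tau c)=\frac{|\tau|}h\sum_j|c_j|\big(f(y+he_j)+f(y-he_j)\big)+O(\tau^2).$$

Each bracket is positive because $y$ is a vertex of $\operatorname{conv}Y$. Therefore $c=0$.

A solution of a locally Lipschitz autonomous ODE whose velocity vanishes once is constant. This is incompatible with $\phi_t(x)\ne x$, which proves the last assertion. ∎

### 7.2 The Lower Bound

We prove five lemmas and then deduce Proposition 2(a). Throughout, $v$ is nondegenerate and $\phi^h$ is admissible. Lemmas 1–3 use only $v\in C^1$. Put $Q=((-1,0)\cup(0,1))\times\operatorname{int}\Omega$.

**Lemma 1.** *For almost every $s$, the following holds for every admissible sequence, every $s_h\to s$ and every $F\in C(\Omega\times\mathbb T^d)$:*

$$h^d\sum_{x\in G}F\big(x,\phi^h_{s_h}(x)/h\big)\to\int_\Omega\int_{\mathbb T^d}F.$$

*Proof.* For $k\in\mathbb Z^d\setminus\{0\}$, the derivative

$$\partial_s\nabla(k\cdot\psi_s)=D\psi_s^{\top}\,\big(\nabla(k\cdot v)\circ\psi_s\big)$$

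is nonzero for almost every $(s,x)$. For fixed $x$, the times at which it is nonzero and $\nabla(k\cdot\psi_s)(x)\in\mathbb Z^d$ are isolated. So, for almost every $s$ and all $k\neq0$, we have $\nabla(k\cdot\psi_s)\notin\mathbb Z^d$ almost everywhere.

Fix such an $s$, and regard $g^h(x)=\mathrm e(k\cdot\phi^h_{s_h}(x)/h)$, $x\in G$, as a step function. By (A1),

$$g^h(x+he_j)=\mathrm e(k\cdot\partial_j\psi_s(x))\,g^h(x)+o(1).$$

Every weak-* limit $g$ therefore satisfies $g=\mathrm e(k\cdot\partial_j\psi_s)\,g$ for all $j$, so $g=0$. The claim follows by approximating $F$ with trigonometric polynomials in its second variable. ∎

For nodes $x,y$, put $\xi_{xy}(s)=(\phi_s^h(x)-y)/h$. This is the trajectory of $x$ seen from $y$, in voxel units. For $(s,y)\in Q$, put $p=\psi_{-s}(y)$ and $J=D\psi_s(p)$, so that $Jv(p)=v(y)$.

**Lemma 2.** *Fix $T>0$. For small $h$, the following statements hold uniformly for $|\tau|\le T$ and for $(s,y)$ in a compact subset of $Q$ with $y\in G$.*

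*(i) There is $q=p+o(1)$ with $\phi_s^h(q)=y$. For $x\in G$, we have $\xi_{xy}(s+h\tau)=O(1)$ if and only if $x-q=O(h)$, and then*

$$\xi_{xy}(s+h\tau)=J\Big(\frac{x-q}h+\tau v(p)\Big)+o(1).$$

*(ii) Take such an $x$ and a cell within $O(h)$ of $y$. Let $P_\tau(\xi)$ be the multilinear polynomial that equals $\phi^h_{s'+h\tau}(y+h\xi)$ on that cell. Then*

$$\tau\mapsto P_\tau(\xi_{xy}(s+h\tau))-\phi^h_{s+s'+2h\tau}(x)$$

*is within $O(h^3)$, in $C^1[-T,T]$, of a polynomial of degree less than $m:=2d+3$.*

*Proof.* (i) The map $q\mapsto\psi_{-s}(y-(\phi_s^h-\psi_s)(q))$ sends $\Omega$ into itself, and Brouwer's theorem gives the required point. By (A1), the maps $\phi_s^h$ are uniformly bi-Lipschitz on $\Omega$, and $\phi_s^h(x)-y=J(x-q)+o(h)$ when $x-q=O(h)$. The time increment is $O(h)$ for all nodes, and is $h\tau v(y)+o(h)$ for these.

(ii) The coefficients of $P_\tau$ have third $\tau$-derivatives of size $O(h^3)$. Those of the nonconstant monomials are $O(h)$ in $C^2[-T,T]$, by (A1) and (A2). The curve $\xi_{xy}(s+h\tau)$ is bounded in $C^2$, and its third derivative is $O(h^2)$. Replace the coefficients, the curve and $\phi^h_{s+s'+2h\tau}(x)$ by their quadratic Taylor polynomials. The error is $O(h^3)$ in $C^1$, and the result has degree at most $2d+2$. ∎

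From now on, assume that $\mathcal L_h(\phi^h)=O(h^2)$. Define

$$z_j(s,y)=\delta_j^2\phi^h_{s'}(y),\qquad\|f\|_{I,W}=\int_I\Big(h^d\sum_{y\in G\cap W}|f(s,y)|^2\Big)^{1/2}ds.$$

**Lemma 3.** *Almost every point of $Q$ has an open neighborhood $I\times W$ on which, for every $j$,*

$$v_j\ne0,\qquad\|z_j\|_{I,W}=O(1),\qquad h\|\partial_sz_j\|_{I,W}\to0.$$

*Proof.* Nondegeneracy gives $k\cdot v\ne0$ almost everywhere for each $k\ne0$. So, for almost every $(s_0,y_0)$, the coordinates of $v(y_0)$ are nonzero and those of $v(\psi_{-s_0}(y_0))$ are rationally independent. Fix such a point and an index $j$.

Let $S=\{\xi\in[0,1]^d:\xi_j=0\}$, with vertex set $V$. For each $\ell\in V$, choose a point in the relative interior of $S$ at which $\Lambda(\cdot-\ell)>3/4$. Given $\eta>0$, Kronecker–Weyl and Lemma 2(i) provide $T$ and a neighborhood $I\times W$ of $(s_0,y_0)$ with the following property. For small $h$ and every $(s,y)\in I\times(W\cap G)$, each chosen point is within $\eta$ of some $\xi_{xy}(s+h\tau)$ with $1\le\tau\le T-1$.

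The velocities of these curves are close to $v(y_0)$, which is transverse to $S$. Taking $\eta$ and the neighborhood small, we obtain a constant $c>0$ and, for each $(s,y,\ell)$, a node $x=x_{y,\ell}$ whose curve:

- crosses $S$ at a time $\tau_*\in[c,T-c]$, with normal speed $\nu\ge c$;
- does so at a point $\xi_*$ with $\Lambda(\xi_*-\ell)\ge3/4$;
- meets no cell boundary for $0<|\tau-\tau_*|\le c$.

At $\tau_*$, the derivative of $\tau\mapsto R_{s+h\tau}(x)$ jumps by

$$h^2\nu\sum_{\ell'\in V}\Lambda(\xi_*-\ell')\,z_j(s+h\tau_*,y+h\ell').$$

By Lemma 2(ii) and the equivalence of norms on polynomials of bounded degree, both one-sided derivatives have size at most $C\int_0^T|R_{s+h\tau}(x)|\,d\tau+Ch^3$.

Let $Z(s,y)=(z_j(s,y+h\ell))_{\ell\in V}$, with the maximum norm over $\ell$, and let $I'=[s,s+Th]$. For $r\in I'$, use the curve belonging to the largest entry of $Z(r,y)$. That entry has weight at least $3/4$, and the others have total weight at most $1/4$. Hence

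$$\tfrac12|Z(r,y)|\le Ch^{-3}\sum_{\ell\in V}\int_{I'}|R_t(x_{y,\ell})|\,dt+\int_{I'}|\partial_tZ(t,y)|\,dt+Ch.$$

For a given $I'$, each node $x$ is used by boundedly many $y$. Take discrete $L^2$ norms in $y$ using Minkowski's inequality, and integrate over $r\in I'$. Then sum over intervals $I'\subset\bar I$ that cover $I$ with overlap at most two. This gives

$$\|Z\|_{I,W}\le Ch^{-2}\mathcal L_h(\phi^h)+Ch\|\partial_sZ\|_{I,W}+Ch.\tag{6}$$

By (A2), $|\partial_s^3Z|\le Ch^{-2}$. The one-sided three-point difference formula with step $\varepsilon$, directed so as to stay in $I$, gives

$$\|\partial_sZ\|_{I,W}\le C\varepsilon^{-1}\|Z\|_{I,W}+C\varepsilon^2h^{-2}.$$

With $\varepsilon=h^{3/4}$ we get $h\|\partial_sZ\|_{I,W}\le Ch^{1/4}\|Z\|_{I,W}+Ch^{1/2}$. Substituting in Eq. 6 proves both estimates. Finally, intersect the neighborhoods over $j$. ∎

Let $O$ be the union of these neighborhoods. It is open and has full measure in $Q$, and the two estimates hold on each of its compact subsets.

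*Proof of Corollary 1.* By Lemma 3 and Fatou's lemma, for almost every $s\in I$ the quotients $\delta_j^2\phi^h_{s'}$ are bounded in discrete $L^2(W)$ along a subsequence. They converge to $\partial_j^2\psi_{s'}$ as distributions. So $\Delta\psi_{s'}\in L^2(W)$, and interior elliptic regularity gives $\psi_{s'}\in H^2_{\rm loc}(W)$. Cover $O$ by countably many such neighborhoods and apply Fubini's theorem. ∎

We return to smooth $v$. The next lemma shows that the second differences cannot correlate with the positions at which trajectories sample them.

**Lemma 4.** *Let $f\in C_c(O\times\mathbb R^d)$, $\ell\in\mathbb Z^d$ and $\bar f(s,y)=(\det J)^{-1}\int f(s,y,\xi)\,d\xi$. Then*

$$\int h^d\sum_{x,y\in G}z_j(s,y+h\ell)\,f(s,y,\xi_{xy}(s))\,ds\to\iint\partial_j^2\psi_{s'}(y)\,\bar f(s,y)\,dy\,ds.$$

*Proof.* The function $N^h(s,y)=\sum_xf(s,y,\xi_{xy}(s))$ is uniformly bounded by Lemma 2(i). Fix $T$. Since $h\partial_sz_j\to0$ in the sense of Lemma 3, replacing $N^h$ by its average over $[s,s+Th]$ changes the integral by $o(1)$. By Lemma 2(i), this average is

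$$\frac1T\int_0^TF_{s,y}\Big(\tau v(p)-\frac qh\Big)d\tau+o(1),\qquad F_{s,y}(\theta)=\sum_{n\in\mathbb Z^d}f(s,y,J(\theta+n)).$$

The periodic function $F_{s,y}$ has mean $\bar f(s,y)$. Put

$$\varepsilon_T(p)=\sup_{s,\theta}\Big|\frac1T\int_0^TF_{s,\psi_s(p)}(\theta+\tau v(p))\,d\tau-\bar f(s,\psi_s(p))\Big|.$$

These functions are continuous and uniformly bounded, and they tend to zero almost everywhere by Kronecker–Weyl. By Cauchy–Schwarz in $y$ and Lemma 3, replacing the average by $\bar f$ costs at most $C\|\varepsilon_T\|_{L^2}+o(1)$, with $C$ independent of $T$.

Finally, $z_j(s,y+h\ell)$ is bounded in discrete $L^1_{\rm loc}(O)$ and converges to $\partial_j^2\psi_{s'}(y)$ as a distribution. It therefore converges against $\bar f\in C_c(O)$. Let $h\to0$ and then $T\to\infty$. ∎

**Lemma 5.** *Let $\phi^h_{s,j}$ be the $j$th coordinate of $\phi^h_s$. For every $\chi\in C_c(O)$,*

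$$h^{d-2}\int\sum_{x\in G}R_s(x)\,\beta\Big(\frac{\phi^h_{s,j}(x)}h\Big)\chi(s,\phi_s^h(x))\,ds\to\frac1{720}\iint a_j(s,x)\,\chi(s,\psi_s(x))\,dx\,ds.$$

*Proof.* For $n\ne0$, let $\mu^h(\chi)$ be the left side with $\beta(\theta)$ replaced by $\mathrm e(n\theta)$. The series in Eq. 5 converges uniformly, and $h^{-2}R$ is bounded in discrete $L^1$. So it suffices to prove

$$\mu^h(\chi)\to-\frac1{4\pi^2n^2}\iint a_j(s,x)\,\chi(s,\psi_s(x))\,dx\,ds.\tag{7}$$

Choose $\tau_0>0$ with $(m+|n|)\tau_0\sup|v|<1/2$. Then $M(y)=(\mathrm e(-n\tau_0v_j(y))-1)^m$ does not vanish on $O$. Let $\mathsf D$ be the $m$th forward difference in $s$ with step $h\tau_0$. Let $\tilde\mu^h(\chi)$ be $\mu^h(\chi)$ with $R$ replaced by $\mathsf DR$. Moving the differences onto the test function, and using $\partial_s\phi^h_s\to v\circ\psi_s$, gives

$$\tilde\mu^h(\chi)=\mu^h(M\chi)+o(1).\tag{8}$$

We now compute $\tilde\mu^h$ in a second way. An array $g$ on $\{-2,\dots,2\}^d$ is multilinear if all its second differences along the axes vanish. By linear algebra, there are fixed continuous functions $\kappa_{i\ell}$ such that the interpolant of every array satisfies

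$$g(\xi)=P(\xi)+\sum_{i,\ell}\big(g(\ell+e_i)-2g(\ell)+g(\ell-e_i)\big)\kappa_{i\ell}(\xi),\qquad\xi\in[-2,2]^d.$$

Here $P$ is the polynomial of the cell $[0,1]^d$, and the sum runs over the differences that fit in the block. Taking $g(\ell)=\ell_i^2/2$ shows that $\sum_\ell\kappa_{i\ell}(\xi)$ equals $\beta(\xi_i)$ plus a quadratic polynomial.

Suppose that $\xi_{xy}(s)\in[-1,1]^d$. Apply this representation to $\phi^h_{s'+h\tau}(y+h\,\cdot)$ for $0\le\tau\le m\tau_0$. By Lemma 2(ii), $\mathsf D$ reduces the part of $R$ that does not involve the $\kappa_{i\ell}$ to $O(h^3)$. Let $K_{i\ell}(y,\cdot)$ be the $m$th forward difference of $\kappa_{i\ell}$ with step $\tau_0v(y)$. Then

$$h^{-2}\mathsf DR_s(x)=\sum_{i,\ell}z_i(s,y+h\ell)\,K_{i\ell}(y,\xi_{xy}(s))+\text{error},$$

where the error is at most

$$Ch+\sum_{i,\ell}\Big(o(1)\,|z_i(s,y+h\ell)|+C\int_s^{s+m\tau_0h}|\partial_tz_i(t,y+h\ell)|\,dt\Big).$$

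Insert $1=\sum_y\Lambda(\xi_{xy}(s))$ into $\tilde\mu^h(\chi)$. Each $y$ is paired with boundedly many $x$, so the errors contribute $o(1)$ by Lemma 3. So does replacing $\chi(s,\phi^h_s(x))$ by $\chi(s,y)$. Since $y/h\in\mathbb Z^d$, Lemma 4 now applies with

$$f(s,y,\xi)=\chi(s,y)\,\Lambda(\xi)\,\mathrm e(n\xi_j)\,K_{i\ell}(y,\xi).$$

The sum $\sum_\ell K_{i\ell}$ is the $m$th difference of $\beta(\xi_i)$, and is periodic. Integration of a periodic function against $\Lambda$ gives its mean. Therefore

$$\int\Lambda(\xi)\,\mathrm e(n\xi_j)\sum_\ell K_{i\ell}(y,\xi)\,d\xi=-\frac{M(y)}{4\pi^2n^2}\,\mathbf 1_{i=j}.$$

Substitute $y=\psi_s(x)$ and use Eq. 8. This proves Eq. 7 for $M\chi$, and hence for every function in $C_c(O)$. ∎

*Proof of Proposition 2(a).* We may assume that the lower limit is finite, and pass to a subsequence that attains it. For $\varepsilon>0$ and $\vartheta\in C_c(O;[0,1])$, put

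$$\chi_j(s,y)=\frac{\sqrt{720}\;\vartheta(s,y)}{A(s)+\varepsilon}\,\partial_j^2\psi_{s'}(y),\qquad g^h_s(x)=\sum_j\chi_j(s,\phi_s^h(x))\,\beta\Big(\frac{\phi^h_{s,j}(x)}h\Big).$$

The functions $\beta(\theta_j)$ are orthogonal on $\mathbb T^d$. So Lemma 1 gives, for almost every $s$ and every $s_h\to s$,

$$\lim_{h\to0}\|g^h_{s_h}\|_h\le\frac{A(s)}{A(s)+\varepsilon}<1.$$

Each such $s$ has a neighborhood on which $\|g^h\|_h\le1$ for all small $h$. Let $\zeta(s)\in[0,1]$ be continuous, with compact support in the union of these neighborhoods. Cauchy–Schwarz and Lemma 5 give, for small $h$,

$$h^{-2}\mathcal L_h(\phi^h)\ge h^{-2}\int\zeta(s)\langle R_s,g_s^h\rangle_h\,ds\;\longrightarrow\;\frac1{\sqrt{720}}\iint\frac{\zeta(s)\,\vartheta(s,\psi_s(x))}{A(s)+\varepsilon}\sum_j|a_j|^2\,dx\,ds.$$

Let $\zeta$ and $\vartheta$ tend to $1$ almost everywhere, and then let $\varepsilon\to0$. ∎

### 7.3 The Upper Bounds

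For $b\in C_c^\infty(Q;\mathbb R^d)$, the linearization of the residual at the flow is

$$(Lb)_s=b_{s'}\circ\psi_s+(D\psi_{s'}\circ\psi_s)\,b_s-b_{s+s'}.$$

**Lemma 6.** *Under the hypothesis of Proposition 2(c), the range of $L$ is dense in $L^2(Q;\mathbb R^d)$.*

*Proof.* We first show that the model operator

$$(L_0c)(s,\tau)=c(s',\tau+s)+c(s,\tau)-c(s+s',\tau)$$

has dense range in $L^2((-1,1)\times\mathbb R)$. The map $s\mapsto s'$ is a measure-preserving involution. The map $\sigma(s)=s+s'$ is the doubling map in the coordinate $(s+1)/2$. In particular, $L_0$ is bounded. After a Fourier transform in $\tau$, it suffices to prove that, for each $\omega\ne0$,

$$(L_\omega c)(s)=e^{\mathrm i\omega s}c(s')+c(s)-c(\sigma(s))$$

has dense range in $L^2(-1,1)$.

Suppose that $g\in L^2$ satisfies $\int g\,L_\omega c=0$ for all $c$. Put $\alpha(s)=e^{\mathrm i\omega s}-1$, and take $c=\alpha\gamma$ with $\gamma\in L^2$. Using $\alpha(\sigma(s))=\alpha(s)+e^{\mathrm i\omega s}\alpha(s')$ and $\sigma(s')=\sigma(s)$, we obtain

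$$\int H\,(\gamma-\gamma\circ\sigma)=0,\qquad H(s)=\alpha(s)\big(g(s)+e^{\mathrm i\omega s'}g(s')\big).$$

The choice $\gamma=\bar H$ gives $H=H\circ\sigma$, so $H$ is constant by ergodicity. Since $H/\alpha\in L^2$ and $\alpha(s)=O(s)$, the constant is zero. Thus

$$g(s)=-e^{\mathrm i\omega s'}g(s')=e^{\mathrm i\omega\sigma(s)}g(s),$$

and $g=0$ almost everywhere.

Now take an interior orbit that runs from a source to a sink, and a small open disc $\Sigma$ transverse to it. Near a sink the flow is contracting in a suitable norm, and the same holds for the reversed flow near a source. So, if $\Sigma$ is small enough, $(\tau,p)\mapsto\psi_\tau(p)$ maps $\mathbb R\times\Sigma$ diffeomorphically onto an open invariant set $U$, and $D\psi_\tau(p)$ is bounded on $\mathbb R\times\Sigma$. For $c=c(s,\tau,p)$, define

$$(Ec)_s(\psi_\tau(p))=D\psi_{s+\tau}(p)\,c(s,\tau,p),\qquad(E'c)_s(\psi_\tau(p))=D\psi_{s+s'+\tau}(p)\,c(s,\tau,p),$$

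with both equal to zero outside $U$.

If $c$ is smooth and compactly supported away from $s=0,\pm1$, then $Ec\in C_c^\infty(Q)$, and the chain rule gives $LEc=E'L_0c$. Such $c$ are dense in $L^2$. The operator $E'$ is bounded between the $L^2$ spaces, because $D\psi$ and the Jacobian of the chart are bounded. Its range contains every bounded measurable function with compact support in $[-1,1]\times U$.

Hence the closure of the range of $L$ contains $L^2((-1,1)\times U)$. Countably many such sets $U$ cover almost all of $\Omega$. ∎

*Proof of Proposition 2(b) and (c).* For $b\in C_c^\infty(Q;\mathbb R^d)$, let $\phi_t^h=\psi_t+h^2b_t$ on $G$. This sequence is admissible, and it maps $G$ into $\Omega$ for small $h$. By Eq. 4,

$$h^{-2}R_s(x)=\sum_j\Big(\frac1{12}+\beta\Big(\frac{\phi^h_{s,j}(x)}h\Big)\Big)a_j(s,x)+(Lb)_s(x)+O(h).$$

Lemma 1 and dominated convergence give

$$\lim_{h\to0}h^{-2}\mathcal L_h(\phi^h)=\int_{-1}^1\Big(\frac{A(s)^2}{720}+\Big\|\frac1{12}\sum_ja_j(s,\cdot)+(Lb)_s\Big\|_{L^2}^2\Big)^{1/2}ds.\tag{9}$$

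For $b=0$, the second term is at most $dA^2/144=5dA^2/720$. This proves (b).

For (c), Lemma 6 provides $b^k$ with $Lb^k\to-\frac1{12}\sum_ja_j$ in $L^2(Q)$. Along this sequence, the right side of Eq. 9 tends to $\mathcal B(v)/\sqrt{720}$. Let $k=k(h)\to\infty$ so slowly that $h\|b^k\|_{C^3}\le1$ and that the scaled loss of $\psi+h^2b^k$ is within $1/k$ of its limit in Eq. 9. The resulting sequence is admissible and attains the lower bound. ∎

### 7.4 Proof of Proposition 3

For a node $x$ and small $p$, the interpolant satisfies

$$v(x+p)=v(x)+\sum_j\Big(p_j\,\delta_jv(x)+\frac h2|p_j|\,\delta_j^2v(x)\Big)+O(|p|^2).$$

Consequently,

$$\varepsilon^{-2}R_s=\Big[ss'\sum_jv_j\delta_jv+b_s+b_{s'}-b_{s+s'}\Big]+\frac h2\,s'|s|\sum_j|v_j|\,\delta_j^2v+O(\varepsilon).$$

The bracket takes the same value at $s=t$ and $s=t-1$, whereas $s'|s|$ takes the values $-t(1-t)$ and $t(1-t)$. By the triangle inequality,

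$$\lim_{\varepsilon\downarrow0}\varepsilon^{-2}\big(\|R_t\|_h+\|R_{t-1}\|_h\big)\ge h\,t(1-t)\Big\|\sum_j|v_j|\,\delta_j^2v\Big\|_h.$$

Equality holds for $b_t=\frac{t^2}2\sum_jv_j\delta_jv$, which makes the bracket vanish. Integrating over $t\in[0,1]$ gives the factor $h/6$. ∎
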